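# Exactness and breakdown of the replica threshold in compressed sensing with the log-sum penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morita, Ricci-Tersenghi and Ohzeki used the replica method to find the measurement rate $\alpha_c(\rho,\varepsilon)$ above which a signal of density $\rho$ is locally stable under the log-sum penalty with smoothing $\varepsilon$. We determine when local stability implies recovery. For every density, we prove that $\alpha_c$ is the sharp threshold of global log-sum minimization if $\varepsilon\ge C\sqrt{1-\rho}$, and that it is not if $\varepsilon\le c\sqrt{1-\rho}$. For densities near one, we give an explicit necessary and sufficient condition. When $\varepsilon\ge C$, there are no spurious local minima above $\alpha_c$, and $\alpha_c$ is also the sharp threshold of reweighted $\ell_1$ minimization. As $\varepsilon\to0$, the true threshold exceeds $\rho$ by order $1/\log(1/\varepsilon)$, whereas $\alpha_c-\rho=O(\varepsilon\log(1/\varepsilon))$. Finally, a new smoothing schedule for approximate message passing saves a fraction of order $(1-\rho)^{4/3}$ of the measurements at high density. This is the Bayes-optimal order, and adaptive smoothing cannot attain it.

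## I. Introduction

Compressed sensing asks when a sparse vector can be reconstructed from an underdetermined linear system. For Gaussian measurements and $\ell_1$ minimization, the answer is an explicit curve $\alpha_1(\rho)$. Recovery succeeds at measurement rates above it and fails below it [1, 2].

Concave penalties are intended to lower this curve. A standard choice is the log-sum penalty, whose usual solver is the reweighted $\ell_1$ algorithm of Candès, Wakin and Boyd [3]. Morita, Ricci-Tersenghi and Ohzeki [4] studied its typical performance and obtained two boundaries; see [5] for a noisy extension. The first is a replica formula $\alpha_c(\rho,\varepsilon)$ for the local stability of the signal, which tends to the information-theoretic limit $\rho$ as $\varepsilon\to0$. The second is a numerically computed threshold for approximate message passing (AMP) with adaptive smoothing. It lies between the $\ell_1$ threshold and the threshold of Bayes-optimal AMP [6].

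For a nonconvex program, local stability is only a necessary condition for recovery, and the earlier rigorous results do not decide when it is sufficient. Restricted-isometry guarantees [7, 8] give sufficient conditions without matching converses, as do Stojnic's bounds for $\ell_q$ minimization [9]. The thresholds of Wang, Xu and Tang [10] are sharp as the measurement rate tends to one. Zheng et al. [11] analyze AMP rigorously but treat global minimizers by the replica method. The state evolution of Liu, Adhikari and Pandit [12] describes an algorithm whose fixed points are stationary points. Physics analyses of related penalties find broken replica symmetry away from the signal [13, 14]. For reweighting, Khajehnejad et al. [15] proved that a modified two-step method improves on $\ell_1$, without locating its threshold.

This paper makes four contributions.

1. We determine, up to absolute constants and for every density, the range of $\varepsilon$ in which $\alpha_c$ is the true recovery threshold. At high density we determine the range exactly. This is our main result (Theorem 2).
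2. For $\varepsilon$ above an absolute constant, the signal is the only local minimizer whenever $\alpha>\alpha_c$, and the algorithm of [3] has sharp threshold $\alpha_c$ (Theorem 3).
3. We find the rate at which the true threshold approaches $\rho$ as $\varepsilon\to0$ (Theorem 4).
4. At high density, we improve the measurement saving of adaptive smoothing by an unbounded factor and reach the optimal order (Theorem 1).

We know of no earlier proof of a closed-form sharp threshold for log-sum minimization or for the algorithm of [3].

Section II fixes the model and the tools. Section III treats AMP. Section IV compares local stability with recovery, and Sec. V describes the resulting phase diagram. Section VI discusses limitations. The longer proofs are in the appendices.

## II. Problem setting and formulation

### A. Problem formulation

We use the model of [4]. Let $0<\rho,\alpha<1$ and $M=\lfloor\alpha N\rfloor$. The matrix $A\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries, and $y=Ax^0$. The entries of $x^0$ are i.i.d. copies of a variable $X$, independent of $A$, which equals $0$ with probability $1-\rho$ and $G$ otherwise. Here $G$ and $\xi$ denote independent standard normal variables, with density $\phi$.

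After an affine rescaling of the objective, log-sum minimization reads

$$
\min_{Ax=y}R(x),\qquad R(x)=\sum_{i=1}^N r(x_i),\qquad r(x)=\varepsilon\log(1+|x|/\varepsilon).\tag{1}
$$

The slope of $r$ at $|x|$ is $p(x)=\varepsilon/(\varepsilon+|x|)$.

"With high probability" (w.h.p.) refers to $N\to\infty$ with all parameters fixed. The *recovery threshold* $\alpha_*(\rho,\varepsilon)$ is the infimum of the rates at which $x^0$ is w.h.p. the unique minimizer of (1). Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. We write $\Lambda=\log(1/\varepsilon)$ and

$$
\omega=\mathbb E\,p(G)^2,\quad \gamma=\mathbb E|G|p(G),\quad \nu=\mathbb E|G|p(G)^3,\quad m_j(b)=\mathbb E(|\xi|-b)_+^j .\tag{2}
$$

The replica threshold is

$$
\alpha_c=\min_{b\ge0}J(b),\qquad J(b)=\rho(1+\omega b^2)+(1-\rho)m_2(b).\tag{3}
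$$

Indeed, with $b=(\varepsilon^2\hat\chi)^{-1/2}$, the self-consistent equation of [4] becomes $\alpha=J(b)$, and its stability boundary becomes $\alpha=J(b)-bJ'(b)/2$. Setting $\omega=1$ in (3) gives $\alpha_1$, so $\rho<\alpha_c<\alpha_1$.

Let $\kappa>0$ be the minimizer in (3), and put $Z=(1-\rho)m_2(\kappa)$. Stationarity gives

$$
(1-\rho)m_1(\kappa)=\rho\omega\kappa .\tag{4}
$$

From $m_j(b)=2\phi(b)\int_0^\infty t^je^{-bt-t^2/2}dt$ we get $m_j(b)\asymp\phi(b)(1+b)^{-j-1}$ and $m_j(b)\le e^{-b^2/2}$ for $j=1,2$. Together with (4), $|x|p(x)\le\varepsilon$ and $\int_0^\infty p^2=\varepsilon$, this yields

$$
\omega\asymp\gamma\asymp\min(\varepsilon,1),\qquad \omega,\gamma\le\varepsilon,\qquad \nu\le\varepsilon\omega,\qquad Z\asymp\frac{\rho\omega\kappa}{1+\kappa}.\tag{5}
$$

### B. Proximal operator

For $\mu>0$, let

$$
r_\mu(h)=\min_z\Big\{\frac{(z-h)^2}{2\mu}+r(z)\Big\}.\tag{6}
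$$

The minimizer $S(h)$ is the thresholding function of [4] with $\lambda=\mu\varepsilon$. It is unique and continuous when $\mu\le\varepsilon$ [16], and Lipschitz when $\mu<\varepsilon$.

For $\mu\le\varepsilon$, the shrinkage $g(h)=h-S(h)$ equals $h$ if $|h|\le\mu$, and equals $\mu\,p(S(h))\operatorname{sign}h$ otherwise. Hence, for $0<v<1$ and $\zeta_v=\varepsilon(1/v-1)$,

$$
\{h>0:g(h)>\mu v\}=(\mu v,\ \zeta_v+\mu v).\tag{7}
$$

This is the level set $(0,\zeta_v)$ of $p$, translated away from the origin. The translation reduces its Gaussian mass.

**Lemma 1.** For $\mu\le\varepsilon$ and $s\ge1$,

$$
\mathbb E\,g(sG)^2\le\mu^2\Big(\omega-\tfrac23\mu\nu s^{-3}e^{-\mu^2/2}\Big).
$$

*Proof.* The probability that $s|G|$ lies in the interval (7) is

$$
\mathbb P(s|G|<\zeta_v)-2\int_0^{\mu v/s}\big[\phi(t)-\phi(t+\zeta_v/s)\big]dt .
$$

The first term is at most $\mathbb P(|G|<\zeta_v)$. The integrand is at least $\phi(0)e^{-\mu^2/2}s^{-2}(1-e^{-\zeta_v^2/2})$. Integrate against $2v\,dv$ and use $\nu=6\phi(0)\int_0^1v^2(1-e^{-\zeta_v^2/2})dv$. ∎

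### C. Gaussian comparison

Let $\Omega_N$ be a closed subset of the unit sphere that depends only on $x^0$, and let $\boldsymbol\xi$ be an independent standard Gaussian vector. We use two known facts.

**(E)** If $\sup_{w\in\Omega_N}\boldsymbol\xi\cdot w\le\sqrt{\alpha'N}$ w.h.p. for some $\alpha'<\alpha$, then $\ker A$ misses $\Omega_N$ w.h.p. [17].

**(H)** If $\Omega_N$ is the intersection of the sphere with a closed convex cone, and the supremum is at least $\sqrt{\alpha'N}$ w.h.p. for some $\alpha'>\alpha$, then $\ker A$ meets $\Omega_N$ w.h.p. [2, Theorem I].

The cited statements involve expectations of the supremum or its square. Gaussian concentration converts them to the forms above.

For $u\in\mathbb R^N$ and a function $k(x,u)$ of two real variables, write $|u|_N=\|u\|_2/\sqrt N$ and $\langle k\rangle_u=N^{-1}\sum_ik(x_i^0,u_i)$. Define

$$
B_k(\tau,b)=\mathbb E\max_{w\in\mathbb R}\Big\{2\xi w-w^2-\frac{2b}{\tau}k(X,\tau w)\Big\}.\tag{8}
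$$

For every $k$ used below, $|k(x,0)|$ and the Lipschitz constant of $k(x,\cdot)$ are $O(1+|x|)$. The next lemma is the Lagrangian use of (E) found in [9].

**Lemma 2.** If $B_k(\tau,b)<\alpha$ for some $b>0$, there is $\eta>0$ such that w.h.p. $\langle k\rangle_u\ge\eta$ for all $u\in\ker A$ with $\big||u|_N-\tau\sqrt\alpha\big|\le\eta$.

*Proof.* Consider the vectors with $|u|_N=\tau\sqrt\alpha$ and $\langle k\rangle_u\le\eta'$. By the law of large numbers, they satisfy uniformly

$$
\frac{2\,\boldsymbol\xi\cdot u}{\tau N}\le\alpha+B_k(\tau,b)+\frac{2b\eta'}{\tau}+o(1).
$$

For small $\eta'$, the right side is bounded by a constant below $2\alpha$. By (E), none of these vectors lies in $\ker A$. Radial rescaling and the Lipschitz bound extend the conclusion to nearby radii. ∎

**Lemma 3.** Let $W=W(X,\xi)$ satisfy $\mathbb E(\xi-W)^2<1-\alpha$. Let $\mathcal K$ be a compact convex set that depends only on $x^0$, excludes $0$, and contains $(W(x_i^0,\xi_i))_{i\le N}$ w.h.p. Then $\ker A$ meets $\mathcal K$ w.h.p.

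*Proof.* We have $\mathbb E\xi W>(\alpha+\mathbb EW^2)/2\ge\sqrt{\alpha\,\mathbb EW^2}$. Apply (H) to the cone generated by $\mathcal K$. ∎

We also use the following inequality, which is checked separately for $|w|\le a$ and $|w|>a$:

$$
2\xi w-w^2-2L\min(|w|,a)\le(\xi^2-2La)_+\qquad(L\ge2a>0).\tag{9}
$$

### D. Local stability

Put $f(x,u)=r(x+u)-r(x)$ and

$$
f_+(x,u)=p(x)\big(|x+u|-|x|\big),\qquad f_-(x,u)=p(x+u)\big(|x+u|-|x|\big).
$$

Let $V(x)=p(x)\operatorname{sign}x$, with $V(0)=0$. The directional derivative of $r$ is $D(x,u)=V(x)u+|u|\mathbf 1_{x=0}$. Since $r$ is concave in $|x|$ and $p$ is $\varepsilon^{-1}$-Lipschitz,

$$
f_+-u^2/\varepsilon\le f_-\le f\le f_+,\qquad D\le f_+ .\tag{10}
$$

For $k=D$ and $k=f_+$, the maximizer in (8) is given by soft thresholding. Direct evaluation gives $B_D(\tau,b)=J(b)$ and

$$
B_{f_+}(\tau,b)=J(b)-\rho\,\mathbb E\,\Delta\big(|G|/\tau,\ b\,p(G)\big),\qquad \Delta(v,b)=2\int_{-b}^b\mathbb E(t-v-\xi)_+\,dt .\tag{11}
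$$

Let $W_0$ be the maximizer for $k=D$ and $b=\kappa$. It equals $\xi-\kappa V(X)$ if $X\ne0$, and $(|\xi|-\kappa)_+\operatorname{sign}\xi$ otherwise. By (4),

$$
\mathbb ED(X,W_0)=0,\qquad \mathbb EW_0^2=\alpha_c,\qquad \mathbb E(\xi-W_0)^2=1-\alpha_c .\tag{12}
$$

One step of the algorithm of [3] is the linear program

$$
\mathcal P(z)\in\operatorname*{arg\,min}_{Ax=y}\ \sum_ip(z_i)|x_i|.
$$

**Lemma 4.** (i) If $\alpha<\alpha_c$, then w.h.p. $\langle D\rangle_u<0$ for some $u\in\ker A$, so $x^0$ is not a local minimizer.

(ii) If $\alpha>\alpha_c$, there is $\eta_0>0$ such that w.h.p. $\langle D\rangle_u\ge\eta_0|u|_N$ on $\ker A$. On this event, $\mathcal P(z)=x^0$ for every $z$ with $|z-x^0|_N<\eta_0\varepsilon$.

*Proof.* For (i), apply Lemma 3 with $W=W_0-tV$ for small $t>0$ and $\mathcal K=\{w:\langle D\rangle_w\le-t\rho\omega/2,\ |w|_N\le2\}$.

For (ii), apply Lemma 2 to the positively homogeneous function $D$. For nonzero $u\in\ker A$, the Cauchy–Schwarz inequality then gives

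$$
\frac1N\sum_ip(z_i)\big(|x_i^0+u_i|-|x_i^0|\big)\ge\big(\eta_0-|z-x^0|_N/\varepsilon\big)|u|_N>0 .\qquad∎
$$

Thus the local prediction of [4] is correct for all parameters, and $\alpha_*\ge\alpha_c$.

## III. Approximate message passing and two-level smoothing

Starting from $\hat x^{[0]}=0$ and $z^{[0]}=y$, AMP iterates

$$
h^{[t]}=\hat x^{[t]}+\tfrac1\alpha A^{\mathsf T}z^{[t]},\quad \hat x^{[t+1]}=S_t(h^{[t]}),\quad z^{[t+1]}=y-A\hat x^{[t+1]}+\frac{z^{[t]}}{\alpha N}\sum_iS_t'(h_i^{[t]}).
$$

Its state evolution is

$$
\tau_0^2=\rho/\alpha,\qquad \tau_{t+1}^2=\alpha^{-1}\,\mathbb E\big(S_t(X+\tau_t\xi)-X\big)^2 .\tag{13}
$$

For Lipschitz $S_t$, we have $|\hat x^{[t]}-x^0|_N^2\to\alpha\tau_t^2$ in probability at each fixed $t$ [18]. Adaptive smoothing [4] sets $\varepsilon^{[t]}=\sqrt{\lambda^{[t]}}+\Delta\varepsilon$ with a fixed offset $\Delta\varepsilon\ge0$.

Write $\delta=1-\rho$. At high density, the natural measure of performance is the fraction $1-\alpha$ of measurements saved. By (3), $\ell_1$ minimization saves order $\delta^2$. We propose a schedule that uses only two values of $\varepsilon$:

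$$
(\varepsilon^{[t]},\mu^{[t]})=\begin{cases}(1,\ \tau_t^2/32)&\text{if }\tau_t>\delta^{2/3},\\ (\delta^{2/3},\ \delta^{1/3}\tau_t/16)&\text{if }\tau_t\le\delta^{2/3}.\end{cases}\tag{14}
$$

**Theorem 1.** Let $\rho\ge1/2$.

(a) If $\alpha>1-2^{-10}\delta^{4/3}$, then $\tau_t\to0$ geometrically under (14). A number of AMP iterations independent of $N$, followed by one linear program, returns $x^0$ exactly w.h.p.

(b) Under adaptive smoothing, with any offset and any sequence $\lambda^{[t]}$, the convergence $\tau_t\to0$ requires $1-\alpha\le C\delta^{3/2}$. For offset zero, it requires $1-\alpha\le C\delta^2$.

(c) For arbitrary scalar functions $S_t$, it requires $1-\alpha\le C\delta^{4/3}$.

The first stage of (14) shrinks the nonzero entries, and the second exploits the zeros. A fixed offset cannot serve both purposes. The proof is in Appendix A.

## IV. Global analysis of the replica threshold

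### A. When local stability implies recovery

We say that the replica threshold is *exact* if $x^0$ is w.h.p. the unique minimizer of (1) for every $\alpha>\alpha_c$. By Lemma 4, recovery then has a sharp transition at $\alpha_c$. We say that it *breaks down* if, for some $\alpha>\alpha_c$, the signal is w.h.p. not a global minimizer. Define

$$
\Theta(\rho,\varepsilon)=\frac Z\varepsilon-\rho\Big(\gamma+\frac{\kappa^2\nu}3\Big).\tag{15}
$$

**Theorem 2.** There are absolute constants $c,C>0$ and $\rho_0<1$ with the following properties.

(a) For every $\rho\in(0,1)$, the replica threshold is exact if $\varepsilon\ge C\sqrt{1-\rho}$, and it breaks down if $\varepsilon\le c\sqrt{1-\rho}$.

(b) For all $\rho$ and $\varepsilon$, it breaks down if $\Theta>0$.

(c) For $\rho\ge\rho_0$, it is exact if and only if $\Theta\le0$.

The quantity $\Theta$ compares two second-order effects at $\alpha=\alpha_c$. The curvature of $r$ favors a competitor to the signal, while entries that cross the kink of $r$ at zero penalize it. The restriction on $\rho$ in (c) cannot be removed. For small fixed $\varepsilon$ and $\rho\to0$, we have $\kappa\to\infty$ and hence $\Theta<0$, although (a) gives breakdown.

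Appendices C, D and E prove (b), (c) and (a), respectively.

### B. Absence of spurious local minima

The positive results rest on the following criterion.

**Lemma 5.** Let $k\in\{f,f_-\}$ and $\bar\tau>0$. Suppose that $\inf_{b>0}B_k(\tau,b)\le\alpha_c$ for $0<\tau\le\bar\tau$. Suppose also that some $k_\infty\le k$, nondecreasing in $|u|$, satisfies $\inf_{b>0}B_{k_\infty}(\bar\tau,b)\le\alpha_c$. Then for every $\alpha>\alpha_c$ there is $\eta>0$ such that w.h.p.

$$
\langle k\rangle_u\ge\eta\min(|u|_N,1)\qquad\text{for all }u\in\ker A.\tag{16}
$$

*Proof.* By (10) and Lemma 4, $\langle k\rangle_u\ge\eta_0|u|_N-|u|_N^2/\varepsilon$. This covers radii up to $\eta_0\varepsilon/2$. By compactness, finitely many applications of Lemma 2 cover the radii from there to $\bar\tau\sqrt\alpha$. Lemma 2 for $k_\infty$ and monotonicity along rays cover all larger radii. ∎

**Theorem 3.** Run the iteration $z\mapsto\mathcal P(z)$ from an $\ell_1$ minimizer.

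(a) There is an absolute constant $C_0$ such that, for all $\rho$, all $\varepsilon\ge C_0$ and all $\alpha>\alpha_c$, the following holds w.h.p. The signal is the only local minimizer of (1), and the iteration reaches it in a number of steps independent of $N$.

(b) For all $\rho$ and $\varepsilon$, if $\alpha<\alpha_c$, then w.h.p. the iteration does not converge to $x^0$.

(c) For all $\rho$ and $\varepsilon$, there is $\alpha<\alpha_1(\rho)$ at which a single reweighting step returns $x^0$ w.h.p.

*Proof.* (a) Appendix B verifies the hypotheses of Lemma 5 for $k=f_-$.

Let $z=x^0+u$ be a local minimizer. The convex function $x\mapsto\sum_ip(z_i)|x_i|$ has the same directional derivatives at $z$ as $R$. Thus $z$ minimizes it on the feasible set, which gives $\langle f_-\rangle_u\le0$. By (16), $u=0$.

For any feasible $z=x^0+u$, concavity and the definition of $\mathcal P$ give

$$
R(\mathcal P(z))\le R(z)+\sum_ip(z_i)\big(|x_i^0|-|z_i|\big)\le R(z)-N\eta\min(|u|_N,1).
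$$

Initially $R\le\|x^0\|_1\le N$ w.h.p., and $R\ge0$ always. Hence $|u|_N<\eta_0\varepsilon$ after a bounded number of steps, and Lemma 4(ii) applies.

(b) If the iterates converged to $x^0$, then $x^0$ would minimize $\sum_ip(x_i^0)|x_i|$ on the feasible set. This contradicts Lemma 4(i).

(c) As in [15], we use the accuracy of $\ell_1$ minimization just below its threshold. Fix $\alpha_0\in(\alpha_c,\alpha_1)$ and take $\eta_0$ from Lemma 4 at that rate. The same $\eta_0$ works at all larger rates.

Let $k(x,u)=|x+u|-|x|$. Formula (11) with $p\equiv1$ gives $\inf_bB_k(\eta_0\varepsilon,b)<\alpha_1$. Choose $\alpha<\alpha_1$ above both this infimum and $\alpha_0$. By Lemma 2 and convexity, w.h.p. every $\ell_1$ minimizer $z$ satisfies $|z-x^0|_N<\eta_0\varepsilon$. Now apply Lemma 4(ii). ∎

## V. Phase diagram

Theorem 2 divides the $(\rho,\varepsilon)$ plane at $\varepsilon\asymp\sqrt{1-\rho}$. As $\rho\to1$ on this scale, (4) gives $\kappa\to0$, so $Z\sim1-\rho$ and $\gamma+\kappa^2\nu/3\sim\varepsilon$. The boundary is therefore asymptotically

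$$
\varepsilon=(1+o(1))\sqrt{1-\rho}.
$$

In particular, the exact region contains arbitrarily small values of $\varepsilon$. On this boundary, $1-\alpha_c\asymp(1-\rho)^{3/2}$, compared with $1-\alpha_1\asymp(1-\rho)^2$.

Breakdown is also easy to test. By (4), $\rho\omega\kappa^2=(1-\rho)\kappa m_1(\kappa)\le1-\rho$. Hence (5) gives

$$
\Theta\le0\quad\Longrightarrow\quad Z\le\rho\varepsilon^2(1+\omega\kappa^2)\le\varepsilon^2 .\tag{17}
$$

For example, let $\varepsilon\le0.1$ and $0.3\le\rho\le0.9$. If $\kappa\le1$, then $Z\ge0.1\,m_2(1)>0.015$. Otherwise, note that $b\,m_2(b)/m_1(b)$ is the mean of the density proportional to $te^{-t-t^2/2b^2}$ on $t>0$. It increases with $b$ and exceeds $0.9$ at $b=1$. Since $\omega\ge2\phi(1)\varepsilon/(1+\varepsilon)\ge0.43\varepsilon$, we get $Z>0.9\rho\omega>0.11\varepsilon$.

In both cases $Z>\varepsilon^2$. Over this range of densities, the curves drawn in [4] for $\varepsilon=10^{-1}$ and $10^{-2}$ thus lie strictly below the recovery threshold.

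The gap becomes much larger than $\alpha_c-\rho$ as $\varepsilon\to0$. For $\varepsilon<1$, taking $b^2=2\Lambda$ in (3) gives

$$
\alpha_c\le\rho+\varepsilon(2\Lambda+1).\tag{18}
$$

**Theorem 4.** For every $\rho$ there is $a=a(\rho)>0$ such that, for all sufficiently small $\varepsilon$,

$$
\rho+\frac{a}{\log(1/\varepsilon)}\le\alpha_*(\rho,\varepsilon)\le\rho+\frac C{\log(1/\varepsilon)}.
$$

At the lower rate, $x^0$ is w.h.p. not a minimizer.

Recovery at rate $\rho+\eta$ therefore requires $\varepsilon$ to be exponentially small in $1/\eta$, whereas local stability needs only polynomially small $\varepsilon$. The proof is in Appendix F.

## VI. Discussion and Conclusion

The replica formula of [4] always locates local stability. It also locates global recovery in a region that we have determined up to constants at every density, and exactly at high density. For large $\varepsilon$, local stability, global optimality and the success of reweighted $\ell_1$ minimization share one threshold.

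The proofs of Theorem 3, of Theorem 2(b) and (c), and of the exactness in Theorem 2(a) use the matrix only through (E) and (H). They therefore also apply to full-rank right-orthogonally invariant matrices, whose kernels are uniformly distributed.

Several limitations remain. We have not evaluated $C$, $C_0$ or $\rho_0$, and our estimates would give poor values. Theorem 4 gives the order of $\alpha_*-\rho$ but not its constant. Theorem 1 matches Bayes-optimal AMP only up to a constant factor, and it does not close the gap to the information-theoretic limit. It would be useful to know how far the criterion $\Theta\le0$ extends toward low densities, and to determine the threshold of reweighted $\ell_1$ minimization for small $\varepsilon$.

## Appendix A: Proof of Theorem 1

Let $s^2=1+\tau^2$ and $h=X+\tau\xi$. The conditional mean of $\tau\xi$ given $h$ is $h$ on $\{X=0\}$ and $\tau^2h/s^2$ on $\{X\ne0\}$. The gain $\mathcal G=\tau^2-\mathbb E(S(h)-X)^2$ is therefore

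$$
\mathcal G=\delta\,\mathbb E\big[2hg-g^2\big]_{h=\tau\xi}+\rho\,\mathbb E\big[2\tau^2s^{-2}hg-g^2\big]_{h=sG}.\tag{A1}
$$

**Part (a).** Here $\alpha>\rho$, so $\tau_0\le1$. For $\tau\le1$, both stages have $\mu\le\varepsilon/2$. We use $|g|\le\min(\mu,|h|)$, the bound $hg\ge\mu|h|p(h)$ for $|h|\ge\mu$, and $\mathbb P(|G|\ge1)>1/4$.

In the first stage, the first term of (A1) is nonnegative, and $\mathbb E[hg]\ge\mu/8$ in the second. Thus

$$
\mathcal G\ge\rho(\tau^2\mu/8-\mu^2)\ge2^{-10}\tau^4\ge2^{-10}\delta^{4/3}\tau^2 .
$$

In the second stage, $\mathbb E[hg]\ge\mu\tau/8$ in the first term, and Lemma 1 gives $\mathbb Eg^2\le\mu^2\varepsilon$ in the second. Thus

$$
\mathcal G\ge\delta\mu\tau/4-\mu^2(\delta+\varepsilon)\ge2^{-7}\delta^{4/3}\tau^2 .
$$

So (13) contracts geometrically. By (18), some $\varepsilon'$ satisfies $\alpha_c(\rho,\varepsilon')<\alpha$. Lemma 4(ii) with that parameter turns a sufficiently late iterate into $x^0$.

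**Part (b).** By enlarging $C$, we may assume that $\delta$ is small. The adaptive rule implies $\mu\le\varepsilon$ and $\Delta\varepsilon\le\varepsilon\le\mu+2\Delta\varepsilon$. Fix a small absolute constant $\tau_\star$.

For $\tau>\tau_\star$, the mean squared error is at least $\rho\tau^2/s^2\ge\delta$. For $\tau\le\tau_\star$ and $\mu>1$, we have $g(h)=h$ on $[-1,1]$, so $\mathcal G\le2\tau^2-c<0$.

Now let $\tau\le\tau_\star$ and $\mu\le1$, and put $\bar\varepsilon=\min(\varepsilon,1)$. We have $hg\le\mu\min(2\varepsilon,|h|)$. Equation (7) with $v=1/2$ gives $\mathbb Eg(sG)^2\ge c\mu^2\bar\varepsilon$. Hence

$$
\mathcal G\le4\mu\big(\delta\min(\varepsilon,\tau)+\tau^2\bar\varepsilon\big)-c\mu^2\bar\varepsilon .
$$

There are two cases.

- If $\Delta\varepsilon\le\sqrt\delta$ and $\tau^2\ge\delta$, a positive gain requires $\mu\le C\tau^2$. Therefore $\mathcal G\le C\tau^4(\tau^2+\Delta\varepsilon)$.
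- If $\Delta\varepsilon>\sqrt\delta$, maximizing over $\mu$ gives $\mathcal G\le C\tau^2(\delta^{3/2}+\tau^2)$.

In each case, $\tau^2$ minus the bound is increasing on $[0,\tau_\star]$. In the first case, (13) thus preserves $\tau_t^2\ge\delta$ whenever $1-\alpha\ge C\delta(\delta+\Delta\varepsilon)$. In the second, it preserves $\tau_t^2\ge\delta^{3/2}$ whenever $1-\alpha\ge2C\delta^{3/2}$.

**Part (c).** For $\tau\le1$, comparing the two Gaussian densities gives $\mathbb P(X=0\mid h)\le C\delta/\tau$. Every estimator therefore satisfies

$$
\mathcal G\le\mathbb E\big(\mathbb E[\tau\xi\mid h]\big)^2\le2\,\mathbb E\big[\mathbb P(X=0\mid h)^2h^2\big]+2\tau^4\,\mathbb Eh^2\le C(\delta^2\tau+\tau^4).
$$

The minimum mean squared error increases with $\tau$. Hence (13) preserves $\tau_t\ge\delta^{2/3}$ whenever $1-\alpha\ge2C\delta^{4/3}$. ∎

## Appendix B: The hypotheses of Lemma 5 for large smoothing

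Assume $\varepsilon\ge1$ and put $\bar\kappa=1+\kappa$. By (5), $\alpha_c\asymp\rho\bar\kappa^2$.

**Moderate radii.** Restricting the integral in (11) to $[b/2,b]$ shows that $\Delta(v,b)\ge cb(1+b)$ for $v\le(1+b)/2$. Apply this on the event $|G|\le\min(\tau\bar\kappa/4,1)$, where $p(G)\ge1/2$. For an absolute constant $c_1\in(0,1)$, we obtain

$$
B_{f_+}(\tau,\kappa)\le\alpha_c\Big(1-c_1\frac\kappa{\bar\kappa}\min(\tau\bar\kappa,1)\Big).\tag{B1}
$$

Suppose $\theta=2\kappa\tau/\varepsilon<1$. In (8), use $f_-\ge f_+-u^2/\varepsilon$ and substitute $w=w'/(1-\theta)$. Since $f_+(x,\cdot)$ is convex and vanishes at zero,

$$
B_{f_-}(\tau,\kappa)\le\frac{B_{f_+}(\tau,\kappa)}{1-\theta}.
$$

By (B1), this is at most $\alpha_c$ if $\varepsilon\ge2/c_1$ and $\tau\le\bar\tau:=c_1\varepsilon/(2\bar\kappa)$.

**Large radii.** The function $q(u)=|u|p(u)$ is subadditive and increasing in $|u|$. Thus $f_-\ge k_\infty:=q(u)-2|x|$. Moreover, $q(\bar\tau w)/\bar\tau\ge\frac12\min(|w|,\bar\kappa)$. By (9),

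$$
B_{k_\infty}(\bar\tau,4\bar\kappa)\le\mathbb E(\xi^2-4\bar\kappa^2)_++16\rho\bar\kappa/\bar\tau .
$$

The second term is at most $C\alpha_c/\varepsilon$. Since $(\xi^2-4\bar\kappa^2)_+\le\frac43(|\xi|-\bar\kappa)_+^2$, the first is at most

$$
\tfrac43m_2(\kappa+1)\le\tfrac43e^{-1/2}m_2(\kappa)\le0.81\,(Z+\rho)\le0.81\,\alpha_c .
$$

Both hypotheses of Lemma 5 therefore hold for $\varepsilon\ge C_0$. ∎

## Appendix C: Proof of Theorem 2(b)

In this appendix, constants may depend on $\rho$ and $\varepsilon$, but not on the small parameter $\tau$. Define

$$
a_{\rm kink}=2\rho\phi(0)\Big(1+\frac{\kappa^2}3\Big),\qquad a_{\rm curv}=\frac{\mathbb E\,p(X)^2W_0^2}{\varepsilon}=\frac Z\varepsilon+\frac\rho\varepsilon\,\mathbb E\big[p(G)^2+\kappa^2p(G)^4\big].
$$

Since $p'=-p^2/\varepsilon$ on $(0,\infty)$, integration by parts gives $a_{\rm curv}-a_{\rm kink}=\Theta>0$.

**Step 1: a kernel vector with small convex cost.** We have $\int_0^\infty\Delta(v,\kappa)dv=\frac13\mathbb E(\kappa-\xi)^3=\kappa+\kappa^3/3$. Dominated convergence in (11) gives

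$$
B_{f_+}(\tau,\kappa)=\alpha_c-\kappa\tau a_{\rm kink}+o(\tau).\tag{C1}
$$

Let $W_\tau$ be the corresponding maximizer. It satisfies $|W_\tau-\xi|\le\kappa$. It equals $W_0$ outside the event $\mathcal E=\{0<|X|\le\tau(|\xi|+\kappa+1)\}$, which has probability $O(\tau)$. For $|t|\le1$, (12) therefore gives

$$
\mathbb E(\xi-W_\tau-tV)^2=1-\alpha_c-2t\rho\omega\kappa+O(\tau+t^2).
$$

By continuity, choose $t=O(\tau)$ so that this equals $1-\alpha_c-2\tau^2$. Put $W=W_\tau+tV$ and $\alpha=\alpha_c+\tau^2$.

The shift by $tV$ changes the objective in (8) by $O(t^2)$ outside $\mathcal E$ and by $O(|t|)$ on $\mathcal E$. Hence (C1) yields

$$
\mathbb Ef_+(X,\tau W)=\tfrac12\tau^2a_{\rm kink}+o(\tau^2).
$$

By Lemma 3, for small $\tau$ the kernel w.h.p. meets the convex set $\mathcal K$ of vectors $w$ with

$$
\langle f_+\rangle_{\tau w}\le\frac{\tau^2}2\Big(a_{\rm kink}+\frac\Theta4\Big),\qquad |w|_N\le2,\qquad \Big|\frac1N\sum_iV(x_i^0)w_i+\rho\omega\kappa\Big|\le\sqrt\tau .\tag{C2}
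$$

**Step 2: every such vector gains from curvature.** By truncation, choose $L$ and a function $0\le\psi(x,w)\le p(x)^2w^2/\varepsilon$ that is uniformly Lipschitz in $w$, vanishes if $|w|>L$ or $0<|x|<1/L$, and satisfies $\mathbb E\psi(X,W_0)>a_{\rm kink}+3\Theta/4$. Taylor's theorem on the support of $\psi$, and $f\le f_+$ elsewhere, give the uniform bound

$$
f(x,\tau w)\le f_+(x,\tau w)-\tfrac12\tau^2\psi(x,w)+O(\tau^3).\tag{C3}
$$

Let $\mathcal K'=\{w\in\mathcal K:\langle\psi\rangle_w\le a_{\rm kink}+\Theta/2\}$ and $w_i^0=W_0(x_i^0,\xi_i)$. Since $\psi$ is Lipschitz, w.h.p. all $w\in\mathcal K'$ satisfy $|w-w^0|_N\ge c$.

Decompose $w=\beta w^0+w^\perp$ orthogonally. Because $\mathbb EVW_0=-\rho\omega\kappa$, the last constraint in (C2) gives $|\beta-1|\le C(|w^\perp|_N+\sqrt\tau)$. For small $\tau$, it follows that $|w^\perp|_N\ge c$. The angle between $w$ and $w^0$ is thus bounded away from zero.

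Pointwise, $(\xi-W_0)w\le\kappa D(X,w)\le\kappa f_+(X,\tau w)/\tau$. Hence $\boldsymbol\xi\cdot w\le w^0\cdot w+C\tau N$ on $\mathcal K$. By (12), w.h.p.

$$
\sup_{w\in\mathcal K'}\frac{\boldsymbol\xi\cdot w}{\|w\|_2}\le\big(\sqrt{\alpha_c}-c+C\tau\big)\sqrt N .
$$

For small $\tau$, (E) shows that the kernel misses $\mathcal K'$. It therefore contains some $w\in\mathcal K\setminus\mathcal K'$, and (C3) gives $\langle f\rangle_{\tau w}\le-\Theta\tau^2/8+O(\tau^3)<0$. ∎

## Appendix D: Proof of Theorem 2(c)

We first record a consequence of (17). For every $\rho_1>0$ there is $c(\rho_1)>0$ such that

$$
\rho\ge\rho_1\ \text{ and }\ \Theta\le0\quad\Longrightarrow\quad\varepsilon\ge c(\rho_1)\sqrt{1-\rho}.\tag{D1}
$$

Indeed, if $\kappa\le1$, then $(1-\rho)m_2(1)\le\varepsilon^2$. If $\kappa>1$, then (5) gives $c\rho_1\min(\varepsilon,1)\le\varepsilon^2$.

By Theorems 2(b) and 3(a), it remains to prove exactness when $\Theta\le0$, $\varepsilon\le C_0$ and $\rho$ is close to one. From (4), (5) and (D1),

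$$
\kappa\le C(1-\rho)/\varepsilon\le C\min\big(\varepsilon,\sqrt{1-\rho}\big).\tag{D2}
$$

Split $B_f=(1-\rho)B^{(0)}+\rho B^{(1)}$ according to whether $X=0$. With $\mu=b\tau$ and $s^2=1+\tau^2$, completing the square gives

$$
B^{(0)}\le1,\qquad B^{(1)}=1-\frac{2\mu}{\tau^2}\big(\mathbb Er_\mu(sG)-\mathbb Er(G)\big).\tag{D3}
$$

Since $|x|p(x)$ increases with $|x|$, differentiation in $s$ gives

$$
d:=\mathbb Er(sG)-\mathbb Er(G)\ge\gamma\log s.\tag{D4}
$$

**Small radii.** Take $b=\kappa$ and $\tau\le\tau_1$, where $\tau_1$ is a small absolute constant. By (D2), we may assume $\mu\le\varepsilon/2$ and $\kappa\le1$.

The envelope theorem gives $\partial_\mu r_\mu=-g^2/(2\mu^2)$. Integrate Lemma 1 in $\mu$ and use (D4). Both $s^{-3}e^{-\mu^2/2}$ and $\tau^{-2}\log(1+\tau^2)$ are at least $1-2\tau^2$, so

$$
B^{(1)}\le1+\omega\kappa^2-\kappa\tau\Big(\gamma+\frac{\kappa^2\nu}3\Big)(1-2\tau^2).\tag{D5}
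$$

For the zero entries, put $a=\tau/\varepsilon$, $w_0=(|\xi|-\kappa)_+$ and $\chi(w)=w-a^{-1}\log(1+aw)$. The maximum in (8) is at most

$$
\max_{w\ge0}\big\{w_0^2-(w-w_0)^2+2\kappa\chi(w)\big\}\le w_0^2+2\kappa\chi(w_0)+2\kappa^2\chi'(w_0)^2,
$$

because $\chi''\le a$ and $\kappa a\le1/2$. From $\chi'(w)=aw/(1+aw)$ we get

$$
2\chi(w)\le aw^2-\frac{2a^2w^3}{3(1+aw)},\qquad \mathbb E\chi'(w_0)^2\le\min(a^2,1)\le\frac{2a^2}{1+a}.
$$

Also $\mathbb P(w_0\ge1)\ge c$. By (D2), $\kappa$ is small when $\rho$ is close to one, so the term in $\kappa^2$ is absorbed. For an absolute constant $c_2\in(0,1)$,

$$
B^{(0)}\le m_2(\kappa)\Big[1+\kappa a\Big(1-\frac{c_2a}{1+a}\Big)\Big].\tag{D6}
$$

If $\tau_1\le c_2/(2C_0+2)$, then $c_2a/(1+a)\ge2\tau^2$. Combining (D5) and (D6),

$$
B_f(\tau,\kappa)\le\alpha_c+\kappa\tau(1-2\tau^2)\,\Theta\le\alpha_c .
$$

**Radii $\tau\ge\tau_1$.** Put $\theta=d/(4r(s))$. We have $r(s)/4\le\mathbb Er(sG)\le r(s)$ and $\mathbb Er(G)\le r(1)$. With (D4) and (5), these give

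$$
\frac c{\log(2+1/\varepsilon)}\le\theta\le\frac14 .
$$

Concavity gives, for $h\ne0$,

$$
r(z)\ge r(h)-|z-h|\,r(h)/|h|,\tag{D7}
$$

and hence $r_\mu(h)\ge r(h)-\mu r(h)^2/(2h^2)$. Use this for $h=sG$ when $|G|\ge\theta$, and use $r_\mu\ge0$ otherwise. The result is

$$
\mathbb Er_\mu(sG)\ge\mathbb Er(sG)-\theta r(s)-\frac{\mu\,r(s)^2}{2\theta^2s^2}.
$$

Choose $b$ so that $\mu=d\theta^2s^2/(2r(s)^2)$. Each subtracted term then equals $d/4$, and (D3) gives $B_f\le1-8\rho\theta^4$. By (D1), $\theta\ge c/\log\frac2{1-\rho}$. For $\rho$ close to one, we conclude that $B_f\le\rho<\alpha_c$.

**Unbounded radii.** Let $k_\infty=r(u)-2|x|\le f$. Since $r(\bar\tau w)\ge r(\bar\tau)\min(|w|,1)$, inequality (9) gives, for $L\ge2$,

$$
B_{k_\infty}\big(\bar\tau,\ L\bar\tau/r(\bar\tau)\big)\le\mathbb E(\xi^2-2L)_++4L/r(\bar\tau).
$$

This is below $\alpha_c$ if first $L$ and then $\bar\tau$ are large. Lemma 5 with $k=f$ proves exactness. ∎

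## Appendix E: Proof of Theorem 2(a)

**Exactness.** Let $\varepsilon\ge C\sqrt{1-\rho}$ with $C$ large. If $\varepsilon\ge C_0$, use Theorem 3(a). Otherwise $\rho\ge\rho_0$ and $Z/\varepsilon\le\varepsilon/C^2\le\rho\gamma$, so Theorem 2(c) applies.

**Breakdown.** By Theorem 2(b) and (D1), it suffices to treat the case in which $\Theta\le0$ and both $\rho$ and $\varepsilon$ are below small absolute constants. Put $\ell=\log(1/\rho)$.

By (4), $\kappa\ge1$. Then (5) and (17) give $\kappa\varepsilon\ge c$. Using (4) again, $e^{-\kappa^2/2}\ge\rho\omega\kappa\ge c\rho$. Consequently,

$$
\kappa^2\le3\ell,\qquad \varepsilon\ge c\ell^{-1/2},\qquad \alpha_c\le C\rho\ell\varepsilon .
$$

Set $\alpha=\rho\ell\sqrt\varepsilon>\alpha_c$. We construct a competitor by matching pursuit with fresh columns at each step, as in sparse regression coding [19].

Let $n=\lceil\rho^{-1/2}\rceil$. Form $j_*=\lfloor N/2n\rfloor$ disjoint groups of $n$ columns outside the support of $x^0$; these columns are independent of $y$. Start from $y_0=y$. At step $j$, choose the column of group $j$ whose span makes the smallest angle with $y_{j-1}$. Subtract the projection onto that span to obtain $y_j$, and call the coefficient $z_j$.

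Let $Y_j/M$ be the squared cosine of this angle. By rotational invariance, the $Y_j$ are i.i.d., with $\mathbb EY_j^2\le3n$ and $\mathbb EY_j\to\mathbb E\max_{i\le n}\xi_i^2\asymp\ell$.

W.h.p., $\|y\|_2^2\le2\rho M$ and every column has squared norm at least $\alpha/2$. Kolmogorov's maximal inequality also gives $\sum_{i\le j}Y_i\ge c\ell j-M$ for all $j\le j_*$ w.h.p. Therefore

$$
\|y_j\|_2^2\le C\rho Me^{-c\ell j/M},\qquad |z_j|\le C\varepsilon^{-1/4}\sqrt{Y_j/\ell}\;e^{-c\ell j/2M}.
$$

Using $r(tz)\le(1+t)r(z)$ for $t\ge0$ and Chebyshev's inequality, we obtain w.h.p.

$$
\sum_jr(z_j)\le C\varepsilon\sum_{j\ge1}\log\big(1+C\varepsilon^{-5/4}e^{-c\ell j/2M}\big)\le\frac{C\varepsilon\Lambda^2M}\ell\le C\rho\varepsilon^{3/2}\Lambda^2N .
$$

To obtain a feasible vector, add the least-norm solution of $Aw=y_{j_*}$. Since $\alpha$ is small, the smallest singular value of $A$ exceeds $1/2$ w.h.p. By subadditivity, the extra cost is at most $\|w\|_1\le CNe^{-c/\sqrt\rho}$.

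For small $\rho$ and $\varepsilon$, the total cost is below $\rho\varepsilon N/4$, where we use $\varepsilon\ge c\ell^{-1/2}$. On the other hand, $R(x^0)\ge\rho r(1)N/4\ge\rho\varepsilon N/4$ w.h.p. ∎

## Appendix F: Proof of Theorem 4

Let $I$ be the support of $x^0$, and let $K=|I|$.

### 1. Upper bound

Set $\alpha=\rho+C_1/\Lambda$, where $C_1$ is a large absolute constant.

**Nearby competitors.** Define $k(0,u)=r(u)$, and $k(x,u)=-|u|r(x)/|x|$ for $x\ne0$. By (D7), $k\le f$. Take $\tau=\varepsilon^{3/5}$ and $b=\Lambda\tau/r(\tau)\le\Lambda\varepsilon^{-2/5}$. Since $\mathbb E(r(G)/G)^2\le C\varepsilon$, inequality (9) gives

$$
B_k(\tau,b)\le\mathbb E(\xi^2-2\Lambda)_++\rho\big(1+C\Lambda\varepsilon^{1/10}\big)^2<\alpha
$$

for small $\varepsilon$. Moreover, $k(x,tu)\ge tk(x,u)$ for $0<t\le1$. By Lemma 2, w.h.p. $\langle f\rangle_u>0$ for all kernel vectors with $0<|u|_N\le\sqrt\alpha\,\varepsilon^{3/5}$.

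**Distant competitors.** By strict concavity, the columns on the support of any minimizer are linearly independent. Almost surely, a minimizer $z=x^0+u\ne x^0$ is therefore supported in a set $T\not\supset I$ of size $M$, with $u_T=A_T^{-1}A_{T^c}x^0_{T^c}$.

Fix $x^0$ and $T$, and put $\sigma=\|x^0_{T^c}\|_2$. The kernel of an $M\times(M+1)$ Gaussian matrix is a uniformly distributed line. Thus $u_T$ has the law of $t\,(G_i)_{i\in T}$, where $t=\sigma/|G_0|$ and $G_0,(G_i)_{i\in T}$ are independent standard normals. The density of $t$ is at most $\sigma t^{-2}e^{-\sigma^2/2t^2}$.

We have $\|u\|_2^2=t^2(G_0^2+\sum_{i\in T}G_i^2)$. For small $\varepsilon$, a chi-square tail bound shows that $t<\varepsilon^{2/3}$ and $|u|_N>\sqrt\alpha\,\varepsilon^{3/5}$ occur together with probability at most $3^{-N}$.

For $t\ge\varepsilon^{2/3}$, apply Markov's inequality to $\exp\{(R(x^0)-R(z))/2\varepsilon\}$. Given $t$, its expectation times $e^{-\sigma^2/2t^2}$ factorizes over coordinates. Using $\mathbb E|x+tG|^{-1/2}\le C(|x|+t)^{-1/2}$, the factors are bounded as follows.

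| Coordinate | Factor | Bound |
|---|---|---|
| $i\in T\cap I$ | $\mathbb E\big[(\lvert x_i^0\rvert+\varepsilon)/(\lvert x_i^0+tG\rvert+\varepsilon)\big]^{1/2}$ | $C$ |
| $i\in T\setminus I$ | $\mathbb E(1+t\lvert G\rvert/\varepsilon)^{-1/2}$ | $C(\varepsilon/t)^{1/2}$ |
| $i\in I\setminus T$ | $(1+\lvert x_i^0\rvert/\varepsilon)^{1/2}e^{-(x_i^0)^2/2t^2}$ | $C(t/\varepsilon)^{1/2}$ |

All other factors equal one, and $|T\setminus I|-|I\setminus T|=M-K$. For $M\ge K$, integration over $t$ gives

$$
\mathbb P\big(t\ge\varepsilon^{2/3},\ R(z)\le R(x^0)\big)\le C^N\|x^0\|_2\,\varepsilon^{-2/3}\,\varepsilon^{(M-K)/6}.
$$

W.h.p., $\|x^0\|_2\le N$ and $M-K\ge C_1N/(2\Lambda)$. For large $C_1$, a union bound over the at most $2^N$ sets $T$ completes the proof.

### 2. Lower bound

We first improve a weighted $\ell_1$ norm and then pass to a vertex. Fix a large $L\ge5$ and then a small $a>0$, both depending only on $\rho$. Define

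$$
k(x,w)=\frac{|x+aw|-|x|}{\max(|x|,a)},\qquad W=\begin{cases}\xi-\operatorname{sign}(X)\,\mathbf 1_{2a\le|X|\le La}&X\ne0,\\ \xi\,\mathbf 1_{|\xi|>\theta}&X=0,\end{cases}
$$

where $\theta$ solves $(1-\rho)\mathbb E[\xi^2;|\xi|>\theta]=La$. Then $\theta\to\infty$ as $a\to0$, and

$$
1-\mathbb E(\xi-W)^2\ge\rho+La-\mathbb P(|G|\le La)>\rho+a .
$$

The zero entries contribute at most $La/\theta$ to $\mathbb Ek(X,W)$. On the nonzero entries,

$$
|X+aW|-|X|\le aW\operatorname{sign}X+2\big(a|\xi|-|X|/2\big)_+ .
$$

After division by $\max(|X|,a)$, the first term contributes at most $-2\phi(1)\rho a\log(L/2)$, provided $La\le1$. The second contributes at most $2a$. We can therefore arrange that $\mathbb Ek(X,W)\le-5a$.

Take $\varepsilon\le a^2$ and $\alpha=\rho+a/\Lambda$, and put $a_i=\max(|x_i^0|,a)$. Apply Lemma 3 to $\{w:\langle k\rangle_w\le-4a,\ |w|_N\le2\}$. It shows that w.h.p.

$$
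\min_{Az=y}\sum_i\frac{|z_i|}{a_i}\le K-4aN .
$$

This linear program has a minimizer $z$ with at most $M$ nonzero entries. On each of them, use

$$
\log(1+|z_i|/\varepsilon)\le\big[\log(a_i/\varepsilon)-1\big]+\frac{|z_i|+\varepsilon}{a_i}.
$$

The bracket is nonnegative. It takes its smallest value off $I$, where it is at most $\Lambda$. Since $M\ge K$ w.h.p. and $\varepsilon/a_i\le a$,

$$
\frac{R(z)}\varepsilon\le\sum_{i\in I}\log\frac{a_i}\varepsilon+(M-K)\Lambda-3aN\le\frac{R(x^0)}\varepsilon+\sum_{i\in I}\log_+\frac a{|x_i^0|}+(M-K)\Lambda-3aN .
$$

Finally, $\mathbb E\log_+(a/|G|)\le2\phi(0)a<a$ and $(M-K)\Lambda/N\to a$ in probability. Hence $R(z)<R(x^0)$ w.h.p. ∎
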